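# Fluctuation-Dissipation Relations beyond the linear noise approximation at the onset of oscillations in the weakly driven Wilson-Cowan model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting evoked brain activity from spontaneous activity requires a fluctuation-dissipation relation. For the imbalanced Wilson-Cowan model, the known relation rests on the linear noise approximation, which can need $10^{14}$ neurons where correlations oscillate. Here we solve the microscopic model in the scaling window around the onset of oscillations of its low-activity state, for $N$ neurons and a field $h$ with $Nh\gg(\ln N)^2$ and $Nh^3\ll1$. We prove that the complex amplitude converges to an Ornstein-Uhlenbeck process obliquely reflected at a circle set by the firing threshold. This holds at every such onset of the two-population model, and for any number of populations under two explicit conditions. We obtain exact relations that give, from the autocorrelation of one signal, the envelope of the response to weak stimuli and, for two populations, to saturating stimuli. The Gaussian relation fails throughout the window. On the damped side, however, its relative error on the resonant susceptibility has the sharp bound $\sqrt{1+\kappa^2}/6$, where $\kappa$ is the obliqueness of the reflection, while the error of the linear noise approximation is unbounded. Finally, within the window, a rhythm that stays coherent for $j$ cycles needs at least $8\pi^2j$ spikes per cycle.

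## I. INTRODUCTION

Cortical networks are active in the absence of stimuli, and this ongoing activity shapes their response [1]. Fluctuation-Dissipation Relations (FDRs) [2] offer a way to turn this link into a prediction. Sarracino et al. [3] derived such a relation for the stochastic Wilson-Cowan model [4,5] with balanced excitation and inhibition, and compared it with MEG data. Nandi, de Candia, Sarracino, Herrmann and de Arcangelis [6] removed the balance condition and found a region where correlation and response functions oscillate. Both works use the linear noise approximation (LNA), in which response, correlation and covariance matrices obey $\mathbf R(t)\sigma=\mathbf C(t)$. We call this the Gaussian FDR.

Three questions remain open. First, the LNA can be very poor in the oscillating region. The simulations of Ref. [6] reached it only at $N\sim10^{14}$, although the FDR appeared to hold in smaller systems. Second, the Gaussian FDR needs cross-correlations with variables that are usually not recorded, and in a linear system one signal cannot in general replace them [7]. Third, it says nothing about stimuli outside the linear range.

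Earlier theories of noisy oscillations mostly assume smooth rates. Weakly damped quasi-cycles [8,9] are then a rotation modulated by an Ornstein-Uhlenbeck process [10]. Closer to the Hopf point, a cubic term limits their amplitude [11–14]. The activation function of Ref. [6], instead, has a sharp threshold, and at weak field it is almost linear above it. Deterministic systems of this kind can have a bounded family of neutral cycles [15], and at zero field the threshold produces excitability and unusual transitions [16]. We know of no finite-size theory of correlation and response at the onset of their oscillations.

In this paper we derive that theory from the master equation and answer the three questions in the corresponding scaling window. The threshold acts as a reflecting wall for the amplitude of the oscillation. The limit is non-Gaussian and exactly solvable, and it depends on the network through only two numbers.

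Some ingredients are borrowed. The rotating frame is that of Ref. [10], and the weak-stimulus FDR has the structure known for diffusions with a constant nonsymmetric mobility [17,18]. Without damping and obliqueness, the limit is the restricted diffusion studied in nuclear magnetic resonance, whose Bessel spectrum and short-time square-root law are classical [19,20].

Section II defines the model, and Sec. III describes the fixed point and the scaling window. Section IV gives the limit process and its correlation function. Section V contains the FDRs and the accuracy of the Gaussian one. We conclude in Sec. VI. The proofs are in the Appendix.

## II. THE STOCHASTIC WILSON-COWAN MODEL

We consider $n$ fully connected populations. Population $a$ has $N_a=\chi_aN$ neurons, with fixed fractions $\chi_a>0$. Of these, $k_a$ are active, and we set $x_a=k_a/N_a$. The number $k_a$ decreases by one at rate $\alpha k_a$, and increases by one (a spike) at rate $(N_a-k_a)f(S_a)$, where

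$$S_a=\sum_bW_{ab}x_b+h,\qquad f(S)=\tanh S^+,\qquad S^\pm=\max(\pm S,0).\tag{1}$$

The model of Ref. [6] is the case $n=2$ with positive $w$'s and

$$\mathbf W=\begin{pmatrix}w_{EE}&-w_{EI}\\ w_{IE}&-w_{II}\end{pmatrix}.$$

The total activity is $\Sigma=\chi\cdot x$. The dot always denotes the bilinear product, without complex conjugation.

In the low-activity state $x$ is of order $h$, so we use $X=x/h$. For $h\to0$ the deterministic dynamics becomes

$$\dot X=-\alpha X+(\mathbf WX+\mathbf 1)^+ .\tag{2}$$

### A. Correlation and response functions

We start the network in the state nearest to the low-activity fixed point, let it run for a waiting time $t_w$, and then set the clock to zero. This protocol selects the low-activity state even when a high-activity state coexists with it. We define

$$C_{ab}(t)=\mathrm{Cov}\big(X_a(t),X_b(0)\big),\qquad \sigma=\mathbf C(0).$$

A stimulus $\eta\in\mathbb R^n$ moves $X(0)$ to the state nearest to $X(0)+\eta$. The evoked response $\delta X(t;\eta)$ is the resulting change of the mean of $X(t)$. Its part linear in $\eta$ defines $\mathbf R(t)$.

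## III. FIXED POINTS

Let $\mathbf J=\mathbf W-\alpha$. The onset of oscillations is defined by the following condition.

**(H1)** $\mathbf J$ has simple eigenvalues $\pm i\omega$ with $\omega>0$, its other eigenvalues have negative real parts, and $X^*=-\mathbf J^{-1}\mathbf 1$ has positive entries.

Let $v$ and $u$ be right and left eigenvectors for $i\omega$, with $u\cdot v=2$. For more than two populations we need two further conditions.

**(H2)** The relative modulation $|v_a|/X_a^*$ is largest for a single population, labelled $a=1$.

**(H3)** The number $\Lambda=(\alpha+i\omega)u_1v_1$ has positive real part.

We normalize $v$ by $(\alpha+i\omega)v_1=-\alpha X_1^*$. On the plane $X=X^*+\mathrm{Re}(vz)$, the input of population 1 is then $h\alpha X_1^*(1-\mathrm{Re}\,z)$. The disc $|z|\le1$ is filled with cycles of Eq. (2), and the outermost one touches the threshold. Condition (H3) says that rectification pushes larger oscillations inward. We set

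$$\kappa=\frac{\mathrm{Im}\,\Lambda}{\mathrm{Re}\,\Lambda},\qquad m=1+i\kappa,\qquad D=\alpha\sum_a\frac{|u_a|^2X_a^*}{\chi_a},\qquad T=\frac{Nh}{D}.\tag{3}$$

**Proposition 1.** *For the two-population model, (H1) is equivalent to*

$$w_{EE}-\alpha=w_{II}+\alpha\equiv w_*,\qquad w_{EI}<w_*,\qquad \omega^2=w_{EI}w_{IE}-w_*^2>0 .$$

*It implies (H2) and (H3), with the excitatory population as population 1, and $\chi\cdot v\neq0$. Moreover,*

$$\kappa=\frac{\omega^2-\alpha w_*}{\omega\,w_{EE}},\qquad D=\frac{(\alpha^2+\omega^2)w_{EI}}{\alpha\,\omega^2X_E^{*2}}\left(\frac{w_{IE}X_E^*}{\chi_E}+\frac{w_{EI}X_I^*}{\chi_I}\right).\tag{4}$$

Balanced weights would give $\omega^2=-\alpha^2$, so this onset requires imbalance.

### A. Eigenvalues

Let $N\to\infty$, with $h\to0$ and weights $\mathbf W_N\to\mathbf W$. The full deterministic equations have a fixed point $hX^N$ with $X^N\to X^*$. Their Jacobian $\mathbf A_N$ at this point is the matrix of the LNA, and we write its leading eigenvalues as $-\gamma_N\pm i\omega_N$. The scaling window is defined by

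$$\frac{Nh}{(\ln N)^2}\to\infty,\qquad Nh^3\to0,\qquad \gamma_NT\to g\in\mathbb R,\qquad T\ll t_w\le N^A,\tag{5}$$

where $A$ is any fixed number. Positive $g$ corresponds to damped oscillations, and negative $g$ to a weakly unstable fixed point.

## IV. CORRELATION FUNCTIONS

Let $B$ be a complex Brownian motion whose real and imaginary parts are independent and standard. The limit process solves

$$dZ=-gZ\,d\tau+dB-mZ\,d\ell,\qquad |Z|\le1,\tag{6}$$

where $\ell$ is continuous and nondecreasing, starts at zero, and grows only when $|Z|=1$. Each inward push at the circle is accompanied by a phase shift proportional to $\kappa$.

**Theorem 1.** *Assume (H1)–(H3) and (5). The process*

$$\tau\mapsto e^{-i\omega_NT\tau}\,u\cdot\big(X(T\tau)-X^*\big)$$

*converges in law to the stationary solution of Eq. (6). The stationary law $\mu$ has density proportional to $e^{-g|z|^2}$ on the unit disc. With $c(\tau)=\langle Z(\tau)\bar Z(0)\rangle$, for every $\tau\ge0$,*

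$$C_{ab}(T\tau)=\tfrac12\,\mathrm{Re}\big[v_a\bar v_b\,e^{i\omega_NT\tau}c(\tau)\big]+o(1).\tag{7}$$

At the Hopf point the complex amplitude is thus uniformly distributed in a disc. The correlation time $T$ is proportional to the number of active neurons, whereas at a generic smooth Hopf point it grows as the square root of the system size [11,12].

To solve Eq. (6) we introduce the relaxation from the circle, $r_\infty(\tau)=\langle Z(\tau)\,|\,Z(0)=1\rangle$, together with

$$p=\frac{g}{e^g-1},\qquad c_0=\frac{1-p}{g},\qquad \Phi_s(q)=\sum_{k\ge0}\frac{q^k}{2^kk!\,(k+1)!}\prod_{j=0}^{k-1}\big[s+(2j+1)g\big].$$

A hat denotes the Laplace transform in $\tau$. Removable singularities are filled in by continuity, so that $p=1$ and $c_0=1/2$ at $g=0$.

**Theorem 2.** *For all real $g$ and $\kappa$, the process (6) satisfies $c(0)=c_0$ and*

$$\dot c+gc=-mp\,r_\infty,\qquad \hat r_\infty(s)=\frac{1}{s+g}\,\frac{2\Phi_s'(1)}{m\Phi_s(1)+2\Phi_s'(1)}\quad(\mathrm{Re}\,s\ge0).\tag{8}$$

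*At short times $r_\infty(\tau)=1-m\sqrt{2\tau/\pi}+O(\tau)$, and*

$$c(\tau)=c_0-(1+i\kappa p)\,\tau+\tfrac23\sqrt{2/\pi}\;p\,m^2\,\tau^{3/2}+O(\tau^2).\tag{9}$$

*For any network satisfying (H1)–(H3), with $\mathcal F=\alpha Nh\,\chi\cdot X^*$,*

$$\frac{|c(t/T)|}{c_0}\le e^{-t/(2T)}\le\exp\left[-\frac{2(\alpha^2+\omega^2)\,t}{\mathcal F}\right].\tag{10}$$

To leading order, $\mathcal F$ is the number of spikes that the network emits per unit time. Hence the envelope can remain above $c_0/e$ for $j$ cycles only if each cycle contains at least $8\pi^2j$ spikes. This holds on both sides of the onset, whatever the number of populations. It resembles the bound proposed for biochemical clocks in Ref. [21], with spikes in place of entropy production.

Theorem 2 also shows when the LNA is accurate. For $g>0$ the LNA gives Eq. (7) with $c(\tau)=e^{-g\tau}/g$. The true covariance is smaller by the factor $1-p$. Since $|r_\infty|\le1$, Eq. (8) also gives

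$$\left|\frac{c(\tau)}{c_0}-e^{-g\tau}\right|\le\frac{|m|\,p}{1-p}.$$

The LNA therefore fails for small $g$ and is exponentially accurate for large $g$. The crossover size is

$$N^*=\frac{D}{\gamma_Nh},\qquad g\simeq N/N^*.\tag{11}$$

Reference [6] proposed the criterion $N>\overline\Sigma^{\,-2}$, which is a condition on $Nh^2$. The window (5) allows any $g$ together with either $Nh^2\to0$ or $Nh^2\to\infty$. Near the onset that criterion is therefore neither necessary nor sufficient, and $N\gg N^*$ replaces it.

## V. RESPONSE FUNCTIONS

The next result expresses the evoked response of the microscopic network through the spontaneous envelope $c$.

**Theorem 3.** *Assume (H1)–(H3) and (5), and fix $\tau>0$.*

*(a) Weak stimuli. For every $\eta$,*

$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\Big|\epsilon^{-1}\delta X(T\tau;\epsilon\eta)-\mathrm{Re}\big[v\,(u\cdot\eta)\,e^{i\omega_NT\tau}r(\tau)\big]\Big|=0,$$

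*where*

$$r(\tau)=\frac{\dot c(\tau)-i\kappa g\,c(\tau)}{\dot c(0)-i\kappa g\,c(0)}=(1-p)\,\frac{c(\tau)}{c_0}+p\,r_\infty(\tau).\tag{12}$$

*(b) Saturating stimuli. In the two-population model, fix any $\eta$ with nonnegative entries and $|u\cdot\eta|\ge2$. There is a complex number $G(\eta)$, independent of $\tau$ and of modulus at most 1, such that*

$$\delta X(T\tau;\eta)=\mathrm{Re}\big[v\,G(\eta)\,e^{i\omega_NT\tau}r_\infty(\tau)\big]+o(1),\qquad r_\infty(\tau)=\frac{\dot c(\tau)+g\,c(\tau)}{\dot c(0)+g\,c(0)}.\tag{13}$$

*(c) Closure. The function $\tilde c(\tau)=A_0e^{i\Omega\tau}c(a_0\tau)$, with unknown $A_0,a_0>0$ and $\Omega\in\mathbb R$, determines $A_0$, $a_0$, $\Omega$, $g$ and $\kappa$.*

If $\chi\cdot v\ne0$, which is automatic for two populations, Eq. (7) shows that $\tilde c$ is what one obtains by demodulating the autocorrelation of $\Sigma$. The three unknown constants are the units of activity and time and the detuning of the carrier. This single autocorrelation therefore predicts the envelopes (12) and (13), without cross-correlations and without knowledge of the weights. Only the overall amplitude and phase, which depend on the stimulus, are left undetermined.

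Equation (13) is a fully nonlinear FDR: all saturating stimuli evoke the same envelope. Such stimuli need not be large. It suffices to raise the excitatory activity by the fraction $2\alpha/\sqrt{w_{EI}w_{IE}}$ of its mean, which is a few percent for weights of the size used in Ref. [6].

Since $u^T\sigma\to c_0\bar v^T/2$, the Gaussian FDR is equivalent in the limit to $r=c/c_0$. Equation (12) shows that the true weak response is a mixture of this prediction and the saturated response.

**Theorem 4.** *For all real $g$ and $\kappa$,*

$$r(\tau)-c(\tau)/c_0=-pm\sqrt{2\tau/\pi}+O(\tau),$$

*so the Gaussian FDR fails throughout the window. Nevertheless, for all $g\ge0$ and all real $s\ge0$,*

$$\left|\frac{\hat c(s)/c_0}{\hat r(s)}-1\right|\le\frac{\sqrt{1+\kappa^2}}{6},\tag{14}$$

*with equality at $g=s=0$.*

The value $\hat r(0)$ is the scaled susceptibility at the resonance frequency. For $g\to0$ it tends to $1/(2m)$. The Gaussian FDR predicts $1/(2m)+1/12$, whereas the LNA predicts $1/g$, which diverges. The Gaussian FDR can thus remain approximately valid where the approximation used to derive it fails by an arbitrarily large factor.

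We can compare these results with point C of Ref. [6], where $w_{EE}=6.95$, $w_{II}=6.85$, $w_{EI}=6.35$, $w_{IE}=10.95$, $\alpha=0.1$, $h=10^{-6}$ and $\chi_E=\chi_I$. There $\gamma_N/\omega_N\simeq0.01$. Inserting the fixed point and the frequency into Eqs. (4) and (11) gives $N^*\simeq5\times10^{12}$ and $\kappa\simeq0.65$. The simulated sizes $10^{10}$–$10^{12}$ have $g\lesssim0.2$, while $N=10^{14}$, where agreement with the LNA was reported, has $g\simeq20$. The bound (14) is about 20%. We prove no rate of convergence, so this comparison at fixed parameters is only indicative.

## VI. CONCLUSIONS

In the window (5), the oscillations of a weakly driven excitatory-inhibitory network are limited by the firing threshold, and their amplitude is a reflected diffusion. The resulting non-Gaussian fluctuations make the response predictable from less data than the linear theory needs. One autocorrelation function fixes the envelope of both the weak and the saturated response. The solution also gives the size at which the LNA sets in, and a mechanism for the persistence of the Gaussian FDR below that size.

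The results are asymptotic and concern the low-activity state over polynomially long times. They use a sharp threshold common to the neurons of each population. They do not cover the avalanche regime $Nh=O(1)$, nor sizes $N\gtrsim h^{-3}$, where we expect the curvature of the rates to compete with the threshold.

## APPENDIX

We use the following standard facts.

- **(F1)** Equation (6) has a pathwise unique solution, hence a unique law, because the domain and the coefficients are smooth and the reflection is nowhere tangent [22].
- **(F2)** Its semigroup $\mathsf P_\tau$ has a bounded kernel for each $\tau>0$. For continuous $H$, the function $\mathsf P_\tau H(z)$ is jointly continuous, and for $\tau>0$ it is smooth up to the boundary. In polar coordinates $(\rho,\vartheta)$, it solves the backward equation with generator $\mathcal L=\frac12\nabla^2-g\rho\,\partial_\rho$ and boundary condition $(\partial_\rho+\kappa\partial_\vartheta)\mathsf P_\tau H=0$ [23].
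- **(F3)** Martingales with uniformly vanishing jumps, whose predictable brackets converge in probability to those of a Brownian motion, converge in law to that Brownian motion [24, Theorem 7.1.4].
- **(F4)** A real martingale started at zero, with jumps bounded by $a$ and bracket bounded by $b$, exceeds $x$ with probability at most $\exp[-x^2/(2ax+2b)]$ [25].

### A. Fixed points

*Proof of Proposition 1.* Imaginary eigenvalues mean zero trace and positive determinant $\omega^2$. Then $\mathbf J^2=-\omega^2$, so

$$X^*=\mathbf J\mathbf 1/\omega^2=(w_*-w_{EI},\;w_{IE}-w_*)/\omega^2 .$$

Both entries are positive exactly when $w_{EI}<w_*$.

The ratio $v_I/v_E=(w_*-i\omega)/w_{EI}$ is not real, so $\chi\cdot v\ne0$. Its modulus is $\sqrt{w_{IE}/w_{EI}}$, and (H2) follows from

$$\sqrt{w_{EI}}\,(w_{IE}-w_*)-\sqrt{w_{IE}}\,(w_*-w_{EI})=(\sqrt{w_{EI}}+\sqrt{w_{IE}})(\sqrt{w_{EI}w_{IE}}-w_*)>0 .$$

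The spectral projector is $vu^T/2=(\mathbf J+i\omega)/(2i\omega)$. Therefore $u_Ev_E=1-iw_*/\omega$ and $u_Iv_I=1+iw_*/\omega$, and

$$\Lambda=w_{EE}+i(\omega-\alpha w_*/\omega).$$

This gives (H3) and $\kappa$. The normalization of $v$ gives

$$|u_E|^2=\frac{w_{EI}w_{IE}(\alpha^2+\omega^2)}{\omega^2\alpha^2X_E^{*2}},\qquad |u_I|^2=\frac{w_{EI}}{w_{IE}}|u_E|^2,$$

from which $D$ follows. The first formula also gives the size of a saturating stimulus quoted in Sec. V. ∎

### B. Confinement to the disc

Put $M=Nh$ and $\tilde S=\mathbf W_NX+\mathbf 1$. The letter $K$ denotes positive constants independent of $N$. Error terms are uniform on bounded sets of $X$.

The coordinate $X_a$ jumps up and down by $1/(\chi_aM)$, at rates $\chi_aM\nu_a$ and $\chi_aM\alpha X_a$, where $\nu_a=(1-hX_a)h^{-1}\tanh(h\tilde S_a^+)$. Its drift is $F_a+\theta_a$, with

$$F_a=-\alpha X_a+(1-hX_a)\frac{\tanh(h\tilde S_a)}{h},\qquad \theta_a=(1-hX_a)\frac{\tanh(h\tilde S_a^-)}{h}\ge0 .$$

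The smooth part equals $-\alpha X_a+\tilde S_a-hX_a\tilde S_a$ up to a term that is $O(h^2)$ in $C^1$. The implicit function theorem gives its zero $X^N$, at which all inputs are positive. With $\xi=X-X^N$,

$$F=\mathbf A_N\xi+hQ_N(\xi)+O(h^2),$$

where $Q_N$ is quadratic with bounded coefficients.

Let $\lambda_N=-\gamma_N+i\omega_N$, with eigenvectors $u^N\to u$ and $v^N\to v$ and $u^N\cdot v^N=2$. On complex quadratic forms, consider the map $P\mapsto\nabla P\cdot\mathbf A_N\xi-\lambda_NP$. Its eigenvalues are $\lambda'+\lambda''-\lambda_N$, where $\lambda'$ and $\lambda''$ are eigenvalues of $\mathbf A_N$. By (H1) their limits are nonzero. So there is a form $P_N$ with bounded coefficients whose image is $-u^N\cdot Q_N$. Define

$$z=u^N\cdot\xi+hP_N(\xi),\qquad y=\xi-\mathrm{Re}\big[v^N(u^N\cdot\xi)\big].$$

Then $\nabla z\cdot F=\lambda_Nz+O(h^2)$, and $h^2=o(1/M)$ by (5). The second-order part of the generator adds only $O(h/M)$ to the drift of $z$.

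The vector $y$ lies in the spectral subspace of the remaining eigenvalues. There we use a norm, uniformly equivalent to the Euclidean one, in which $\|e^{\mathbf A_Nt}y\|\le e^{-t/K}\|y\|$. The distance from the disc is measured by

$$d=d_1+d_2,\qquad d_1=(|z|-1)^+,\qquad d_2=\|y\| .$$

Choose $\delta_N\to0$ larger than $M^{-1/4}$, than $h$, and than $\|\mathbf W_N-\mathbf W\|$. Then

$$\tilde S_a=\alpha X_a^*+\mathrm{Re}\big[(\alpha+i\omega)v_az\big]+O(d_2+\delta_N).$$

By (H2), only $\theta_1$ can be nonzero while $d$ is below a small constant. We stop the process when it leaves this region. Inside it, $\psi=\theta_1/(\alpha X_1^*)$ satisfies

$$\psi=(\mathrm{Re}\,z-1)^++O(d_2+\delta_N),\qquad \psi>0\ \Rightarrow\ \mathrm{Re}\,z\ge1-K(d_2+\delta_N).\tag{A1}$$

In particular, $\psi>0$ implies $|z-1|^2\le K(d+\delta_N)$. Since $u_1\alpha X_1^*=-\Lambda$,

$$\begin{aligned}dz&=\big[\lambda_Nz-(\Lambda+O(\delta_N))\psi+o(1/M)\big]dt+d\mathcal M,\\ dy&=\big[\mathbf A_Ny+O(\psi+h)\big]dt+d\mathcal M'.\end{aligned}\tag{A2}$$

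The martingales $\mathcal M$ and $\mathcal M'$ have jumps $O(1/M)$, and their brackets grow at rate $O(1/M)$.

**Lemma 1.** *There is $d_*>0$ with the following property. If $d(0)\le d_*$ and $A$ is fixed, then, outside an event of probability $o(N^{-2})$,*

$$d(t)\le K\min\{d(0),t^{-2}\}+K\delta_N^{2/3}\qquad\text{for all }t\le N^A.\tag{A3}$$

*Moreover, at the time $t_N=\delta_N^{-1/2}=o(T)$,*

$$|e^{-i\omega_Nt_N}z(t_N)-z(0)|\le Kd(0)+o(1).\tag{A4}$$

*Proof.* Divide time into periods of length $2\pi/\omega_N$. By (F4), a martingale increment within a given period exceeds $M^{-1/4}$ with probability at most $Ke^{-\sqrt M/K}$. Since $\sqrt M\gg\ln N$, we may exclude this for all periods up to any fixed power of $N$. The rest of the proof is deterministic.

Consider one period and take its beginning as the origin of time. Let $d_1,d_2$ be the initial values, and put $\bar d=d_1+d_2+\delta_N$ and $\Psi(t)=\int_0^t\psi\,dt'$. Variation of constants gives

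$$\begin{aligned}e^{-i\omega_Nt}z(t)&=z(0)-\int_0^t(\Lambda+O(\delta_N))e^{-i\omega_Nt'}\psi\,dt'+O(\delta_N),\\ \|y(t)\|&\le e^{-t/K}d_2+K(\Psi(t)+\delta_N).\end{aligned}\tag{A5}$$

Hence $\psi\le K(\bar d+\Psi(t))$. By Gronwall's inequality, $\psi$, $\Psi(t)$ and $d(t)$ are at most $K\bar d$ throughout the period.

At times when $\psi>0$ we have $|e^{i\omega_Nt}z(0)-1|\le K\bar d^{1/2}$. These times have total length $O(\bar d^{1/2})$. The integral $\Psi$ over the whole period therefore satisfies

$$\Psi\le K\bar d^{3/2}.\tag{A6}$$

At the same times $e^{-i\omega_Nt}=z(0)(1+O(\bar d^{1/2}))$. Denoting final values by primes, we obtain

$$z'=z(0)\big[1-(\Lambda+O(\bar d^{1/2}))\Psi\big]+O(\delta_N).$$

For small $\bar d$, (H3) and (A5) now give

$$|z'|\le|z(0)|-\Psi/K+K\delta_N,\qquad d_2'\le(1-1/K)d_2+K\Psi+K\delta_N.\tag{A7}$$

For a lower bound on $\Psi$, Eqs. (A1), (A5) and (A6) give

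$$\psi(t)\ge\mathrm{Re}\big[e^{i\omega_Nt}z(0)\big]-1-K(d_2+\delta_N+\bar d^{3/2}).$$

Suppose that $d_1\ge K_1(d_2+\delta_N)$, with $K_1$ large and $\bar d$ small. The last term is then at most $d_1/2$, and integration gives $\Psi\ge d_1^{3/2}/K$.

Let $V=d_1+\beta d_2$, where $\beta=1/(2K^2)$ with the constant $K$ of (A7). We claim that, for small $V$ and with a larger constant,

$$V'\le V-V^{3/2}/K+K\delta_N.\tag{A8}$$

If $|z'|\ge1$, Eq. (A7) gives $V'\le V-(\Psi+d_2)/K+K\delta_N$. Either the lower bound on $\Psi$ applies, or $V\le K(d_2+\delta_N)$, and both cases give (A8). If $|z'|<1$, then

$$V'=\beta d_2'\le(1-1/K)V+KV^{3/2}+K\delta_N,$$

which again gives (A8).

While $V$ exceeds a suitable multiple of $\delta_N^{2/3}$, Eq. (A8) shows that $V^{-1/2}$ increases by at least a constant in each period. Once below that level, $V$ can exceed it by at most $K\delta_N$. This proves (A3), and shows that the process is never stopped if $d_*$ is small.

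Summing (A8) up to time $t_N$ gives $\sum V^{3/2}\le KV(0)+Kt_N\delta_N$. Together with (A5) and (A6), this proves (A4). ∎

Since $0\le X_a\le1/h\le N$, the excluded event contributes $o(1)$ to first and second moments. We ignore it from now on.

### C. The limit process

**Lemma 2.** *If $d(0)\to0$ and $z(0)\to z_0$, then $Z_N(\tau)=e^{-i\omega_NT\tau}z(T\tau)$ converges in law to the solution of Eq. (6) started at $z_0$.*

*Proof.* By Lemma 1, $d=o(1)$ uniformly in time. Hence $z=1+o(1)$ whenever $\psi>0$. Define

$$\ell_N(\tau)=\mathrm{Re}\,\Lambda\int_0^{T\tau}\psi\,dt,\qquad B_N(\tau)=\int_0^{T\tau}e^{-i\omega_Nt}d\mathcal M .$$

On bounded intervals of $\tau$, Eq. (A2) becomes

$$Z_N=\Gamma_N-\int\big(mZ_N+o(1)\big)d\ell_N,\qquad \Gamma_N=z_0-g\int Z_N\,d\tau+B_N+o(1).\tag{A9}$$

Moreover, $|Z_N|\le1+o(1)$ at all times, and $|Z_N|=1+o(1)$ on the support of $d\ell_N$.

We first identify the noise. Up to $o(1/M)$, the brackets $\langle B_N,\bar B_N\rangle$ and $\langle B_N,B_N\rangle$ grow in the time $t$ at rates

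$$\frac1M\sum_a\frac{|u_a|^2}{\chi_a}(\alpha X_a+\nu_a)\qquad\text{and}\qquad\frac{e^{-2i\omega_Nt}}M\sum_a\frac{u_a^2}{\chi_a}(\alpha X_a+\nu_a),$$

where

$$\alpha X_a+\nu_a=2\alpha X_a^*+\mathrm{Re}\big[(2\alpha+i\omega)v_az\big]+o(1).$$

By (A5), within each period this quantity contains only the harmonics $0$ and $\pm1$, up to $o(1)$. Averaging over periods and using (3), the two brackets converge to $2\tau$ and $0$. By (F3), $B_N$ converges to $B$. Thus $\Gamma_N$ is tight, with continuous limits.

We next control $\ell_N$. Take an interval on which $\Gamma_N$ oscillates by at most a small $\delta$. Let $\tau_1$ be the first point of the support of $d\ell_N$ in this interval, let $\tau_2$ be a later one, and put $L=\ell_N(\tau_2)-\ell_N(\tau_1)$. Between these times $Z_N$ moves by at most $K(\delta+L)$. Therefore

$$Z_N(\tau_2)=Z_N(\tau_1)\big[1-(m+o(1))L\big]+O\big(\delta+L(\delta+L)\big).$$

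Both values of $Z_N$ have modulus $1+o(1)$, and $\mathrm{Re}\,m=1$. For $L\le1$, taking squared moduli gives

$$L\le K\delta+K(\delta+L)^2+o(1).$$

Since $\ell_N$ is continuous, $L$ takes all intermediate values as $\tau_2$ runs through the support. This forces $L\le K\delta+o(1)$ with a larger constant. Hence $(Z_N,\ell_N,B_N)$ is tight, with continuous limits.

Along a convergent subsequence, the integrals in (A9) converge because the integrators are monotone. The limit satisfies Eq. (6), $|Z|\le1$ and $\int(1-|Z|^2)d\ell=0$. The martingales $B_N$ are bounded in $L^2$ on bounded intervals, so $B$ is a Brownian motion in the joint filtration of the limit. Uniqueness (F1) completes the proof. ∎

### D. Correlation functions

If $H$ is smooth and satisfies the boundary condition, integration by parts gives

$$\int\mathcal LH\,d\mu=0,\qquad \mathrm{Re}\int\bar H\,\mathcal LH\,d\mu=-\frac12\int|\nabla H|^2d\mu.\tag{A10}$$

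The boundary terms vanish because they are multiples of $\oint\partial_\vartheta H\,d\vartheta$ and $\oint\partial_\vartheta|H|^2d\vartheta$.

*Proof of Theorem 1.* By (A10), $\mu$ is invariant. The Poincaré inequality on the disc gives exponential convergence of $\mathsf P_\tau H$ to $\int H\,d\mu$ in $L^2(\mu)$. The bounded kernel in (F2) makes this convergence uniform.

Lemma 2 holds along every convergent sequence of initial states. By compactness, it holds uniformly over the states allowed by (A3). Apply it over the last stretch of length $LT$ of the waiting time, and then let $L\to\infty$. Since $\mu$ is rotation invariant, the law of $z$ at the end of the waiting time converges to $\mu$. A second application of Lemma 2 gives convergence to the stationary process.

Finally, $X-X^*=\mathrm{Re}(vz)+o(1)$, and rotation invariance gives $\langle Z\rangle=\langle Z(\tau)Z(0)\rangle=0$. Equation (7) follows. ∎

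*Proof of Theorem 2.* Let $U_\tau(z)=\langle Z(\tau)\,|\,Z(0)=z\rangle$. Rotational symmetry and (F2) give $U_\tau(z)=z\phi_\tau(q)$, with $q=|z|^2$ and $\phi_\tau$ smooth. In particular $\phi_\tau(1)=r_\infty(\tau)$.

Under $\mu$, the variable $q$ has density $\varrho(q)\propto e^{-gq}$ on $[0,1]$, with $\varrho(1)=p$ and mean $c_0$. The backward equation reads

$$\partial_\tau\phi=\frac{2}{q\varrho}\,(q^2\varrho\,\phi')'-g\phi,\qquad m\phi(1)+2\phi'(1)=0,\qquad \phi_0=1.\tag{A11}$$

Since $c=\int_0^1q\phi\varrho\,dq$, we obtain $\dot c+gc=2p\,\phi'(1)=-mp\,r_\infty$.

The series $\Phi_s$ solves $2q\Phi''+(4-2gq)\Phi'=(s+g)\Phi$, which means $\mathcal L(z\Phi_s)=s\,z\Phi_s$. For $\mathrm{Re}\,s\ge0$, the number $m\Phi_s(1)+2\Phi_s'(1)$ is nonzero. Otherwise $z\Phi_s$ would satisfy the boundary condition and contradict (A10). Set

$$\hat\phi(q)=\frac{2\Phi_s'(1)+m\,[\Phi_s(1)-\Phi_s(q)]}{(s+g)\,[m\Phi_s(1)+2\Phi_s'(1)]}.\tag{A12}$$

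The function $z\hat\phi$ satisfies the boundary condition and $(s-\mathcal L)(z\hat\phi)=z$, and it has mean zero under $\mu$. By Itô's formula and exponential convergence, it is the Laplace transform of $U_\tau$. Setting $q=1$ proves (8).

For short times, start from $Z(0)=1$ and apply Skorokhod's reflection formula to $(1-|Z|^2)/2$:

$$\ell(\tau)=\sup_{\tau'\le\tau}\int_0^{\tau'}\Big[\mathrm{Re}(\bar Z\,dB)+(1-g|Z|^2)\,d\tau''\Big].$$

By Doob's inequality, $\ell(\tau)$ is $O(\sqrt\tau)$ in $L^2$. By Eq. (6), so is $\sup_{\tau'\le\tau}|Z-1|$. Doob's inequality then gives $\ell(\tau)=\sup_{\tau'\le\tau}\mathrm{Re}\,B+O(\tau)$ in $L^2$, so $\langle\ell(\tau)\rangle=\sqrt{2\tau/\pi}+O(\tau)$. By Cauchy-Schwarz, $\langle\int_0^\tau(Z-1)d\ell\rangle=O(\tau)$. Averaging Eq. (6) gives the expansion of $r_\infty$. Integrating (8), with $gc_0=1-p$, gives (9).

For the last claim, $|\nabla U_\tau|^2\ge|\partial_\vartheta U_\tau|^2/\rho^2\ge|U_\tau|^2$. By (A10), $\int|U_\tau|^2d\mu\le c_0e^{-\tau}$, and hence $|c(\tau)|\le c_0e^{-\tau/2}$. By (H2), $|v_a|\le\alpha X_a^*/|\alpha+i\omega|$ for every $a$. Cauchy-Schwarz now gives

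$$4=|u\cdot v|^2\le\frac{\alpha^2}{\alpha^2+\omega^2}\Big(\sum_a|u_a|X_a^*\Big)^2\le\frac{\alpha D\,\chi\cdot X^*}{\alpha^2+\omega^2}=\frac{\mathcal F}{(\alpha^2+\omega^2)T}.$$

This proves (10). ∎

### E. Response functions

*Proof of Theorem 3(a).* Take $\epsilon>0$. Up to $o(1)$, the stimulus moves $z$ to $z+\epsilon\,u\cdot\eta$ and leaves $d\le K\epsilon$. By Lemma 1, at the time $t_N=o(T)$ we have $d=o(1)$, and the rotating amplitude is within $K\epsilon+o(1)$ of $z$. Lemma 2 applies from that time on.

Suppose that $|z|\le1-K_2\epsilon$, with $K_2$ large. By (A1) and (A5), no rectification occurs before $t_N$. The rotating amplitude at $t_N$ is then $z+\epsilon\,u\cdot\eta+o(1)$, and the change in the mean of $Z_N(\tau)$ tends to $U_\tau(z+\epsilon\,u\cdot\eta)-U_\tau(z)$.

The remaining values of $z$ have $\mu$-measure $O(\epsilon)$. They contribute $O(\epsilon^2)$, because $U_\tau$ is Lipschitz. The total change is therefore

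$$\epsilon\,(u\cdot\eta)\int\partial_zU_\tau\,d\mu+\epsilon\,\overline{(u\cdot\eta)}\int\partial_{\bar z}U_\tau\,d\mu+O(\epsilon^2)+o(1).$$

The second integral vanishes, since $\partial_{\bar z}U_\tau=z^2\phi_\tau'$. The first is

$$r=\int_0^1(q\phi_\tau)'\varrho\,dq=p\,r_\infty+gc .$$

This is the second form in (12), and it shows that $r(0^+)=1$. Eliminating $r_\infty$ with (8) gives $mr=i\kappa gc-\dot c$, which is the first form. ∎

*Proof of Theorem 3(b).* We first show that every solution of Eq. (2) that starts outside the open disc approaches its boundary with an asymptotic phase. In this step $z=u\cdot(X-X^*)$ and $\tilde S=\mathbf WX+\mathbf 1$. The inhibitory input obeys

$$\frac{d\tilde S_I}{dt}=\alpha(1-\tilde S_I)+w_{IE}\tilde S_E^+-w_{II}\tilde S_I^+ .$$

The right side is at least $\alpha$ when $\tilde S_I\le0$. So $\tilde S_I$ becomes positive in finite time and remains positive. From then on,

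$$\dot z=i\omega z-\Lambda\psi,\qquad \psi=(\mathrm{Re}\,z-1)^+ .$$

Let $k=\mathrm{Im}\,\Lambda/\omega=1-\alpha w_*/\omega^2<1$. The function $\mathcal H=(|z|^2-k\psi^2)/2$ is nonnegative, and

$$\dot{\mathcal H}=-w_{EE}\,\psi\,[1+(1-k)\psi]\le-w_{EE}\,\psi .$$

Thus $\int^\infty\psi\,dt<\infty$, and $e^{-i\omega t}z(t)$ has a limit $\Pi(z(0))$. Its modulus cannot exceed 1, since the integral would then diverge. It cannot be less than 1, because the open disc is a union of closed orbits, which no other solution can enter. So $|\Pi|=1$.

Now consider microscopic states whose amplitude before the stimulus converges to a point $z$ of the disc. Then $|z+u\cdot\eta|\ge1$. On any fixed time interval the stimulated process follows Eq. (2), by (F4) and Gronwall's inequality, outside an event of probability $o(N^{-2})$.

For any small $\delta>0$, after a fixed time its rotating amplitude is therefore within $\delta$ of $\Pi(z+u\cdot\eta)$. Apply Lemmas 1 and 2, and let $\delta\to0$. The mean of $Z_N(\tau)$ converges to $U_\tau(\Pi)=\Pi\,r_\infty(\tau)$.

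This holds along every convergent sequence of initial states, so we may average over their limiting law. The unperturbed mean tends to zero. We obtain (13) with

$$G(\eta)=\int\Pi(z+u\cdot\eta)\,d\mu(z).$$

The expression of $r_\infty$ through $c$ follows from (8). ∎

*Proof of Theorem 3(c).* By (9), $\tilde c=\tilde c_0+\tilde c_1\tau+\tilde c_2\tau^{3/2}+O(\tau^2)$, where

$$\tilde c_0=A_0c_0,\qquad \tilde c_1=A_0\big[i\Omega c_0-a_0(1+i\kappa p)\big],\qquad \tilde c_2=\tfrac23\sqrt{2/\pi}\,A_0a_0^{3/2}p\,m^2 .$$

The argument of $\tilde c_2$ is $2\arctan\kappa$, which determines $\kappa$. The combination $|\tilde c_2|\,\tilde c_0^{1/2}\,|\mathrm{Re}\,\tilde c_1|^{-3/2}$ then determines $p\sqrt{c_0}$.

Both $p$ and $c_0$ are positive and strictly decreasing in $g$; for $c_0$, the derivative is minus the variance of $q$. So $g$ is determined. Finally, $\tilde c_0$, $\mathrm{Re}\,\tilde c_1$ and $\mathrm{Im}\,\tilde c_1$ give $A_0$, $a_0$ and $\Omega$. ∎

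*Proof of Theorem 4.* By (12), $r-c/c_0=p\,(r_\infty-c/c_0)$, and the expansion follows from Theorem 2.

For the bound, let $g,s\ge0$ with $s+g>0$, and put

$$\zeta=\frac1{c_0}\int_0^1\frac{\Phi_s(1)-\Phi_s(q)}{2\Phi_s'(1)}\,q\varrho\,dq .$$

Equations (A12) and (12) give $\hat c/c_0=\hat r_\infty(1+m\zeta)$ and $\hat r=\hat r_\infty[1+(1-p)m\zeta]$. Hence

$$\frac{\hat c/c_0}{\hat r}-1=\frac{p\,m\zeta}{1+(1-p)m\zeta}.\tag{A13}$$

All coefficients of $\Phi_s$ are positive, so $\Phi_s$ is increasing and convex on $[0,1]$. Therefore

$$0\le\zeta\le\frac1{2c_0}\int_0^1q(1-q)\varrho\,dq .$$

Since $p\le1$ and $\mathrm{Re}\,m=1$, the denominator in (A13) has modulus at least 1. Since $\varrho\ge p$, we have $c_0\ge p/2$.

The symmetrized density $[\varrho(q)+\varrho(1-q)]/2$ is nondecreasing in $|q-1/2|$, while $q(1-q)$ is decreasing. Chebyshev's integral inequality thus gives $\int_0^1q(1-q)\varrho\,dq\le1/6$. Together these bounds give $p\zeta\le1/6$, which proves (14).

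As $g,s\to0$, we have $p\to1$, $\zeta\to1/6$ and $\hat r_\infty\to1/(2m)$. So equality holds at $g=s=0$. ∎

## References

[1] A. Arieli, A. Sterkin, A. Grinvald, and A. Aertsen, Science **273**, 1868 (1996).

[2] U. Marini Bettolo Marconi, A. Puglisi, L. Rondoni, and A. Vulpiani, Phys. Rep. **461**, 111 (2008).

[3] A. Sarracino, O. Arviv, O. Shriki, and L. de Arcangelis, Phys. Rev. Research **2**, 033355 (2020).

[4] H. R. Wilson and J. D. Cowan, Biophys. J. **12**, 1 (1972).

[5] M. Benayoun, J. D. Cowan, W. van Drongelen, and E. Wallace, PLoS Comput. Biol. **6**, e1000846 (2010).

[6] M. K. Nandi, A. de Candia, A. Sarracino, H. J. Herrmann, and L. de Arcangelis, *Fluctuation-Dissipation Relations in the imbalanced Wilson-Cowan model*, arXiv:2306.09197.

[7] D. Lucente, A. Baldassarri, A. Puglisi, A. Vulpiani, and M. Viale, arXiv:2205.08961.

[8] P. C. Bressloff, Phys. Rev. E **82**, 051903 (2010).

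[9] E. Wallace, M. Benayoun, W. van Drongelen, and J. D. Cowan, PLoS ONE **6**, e14804 (2011).

[10] P. H. Baxendale and P. E. Greenwood, J. Math. Biol. **63**, 433 (2011).

[11] F. Baras, M. Malek Mansour, and C. Van den Broeck, J. Stat. Phys. **28**, 577 (1982).

[12] P. Dai Pra and D. Tovazzi, Stochastic Process. Appl. **129**, 1060 (2019).

[13] A. S. Powanwe and A. Longtin, Phys. Rev. Research **3**, 033040 (2021).

[14] S. Xue, M. Maghrebi, G. I. Mias, and C. Piermarocchi, arXiv:2501.00983.

[15] E. Freire, E. Ponce, F. Rodrigo, and F. Torres, Int. J. Bifurcation Chaos **8**, 2073 (1998).

[16] H. C. Piuvezam, B. Marin, M. Copelli, and M. A. Muñoz, arXiv:2301.06839.

[17] R. Graham, Z. Phys. B **26**, 397 (1977).

[18] G. L. Eyink, J. L. Lebowitz, and H. Spohn, J. Stat. Phys. **83**, 385 (1996).

[19] P. P. Mitra, P. N. Sen, L. M. Schwartz, and P. Le Doussal, Phys. Rev. Lett. **68**, 3555 (1992).

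[20] D. S. Grebenkov, Rev. Mod. Phys. **79**, 1077 (2007).

[21] L. Oberreiter, U. Seifert, and A. C. Barato, Phys. Rev. E **106**, 014106 (2022).

[22] P.-L. Lions and A.-S. Sznitman, Comm. Pure Appl. Math. **37**, 511 (1984); P. Dupuis and H. Ishii, Ann. Probab. **21**, 554 (1993).

[23] M. G. Garroni and J. L. Menaldi, *Green Functions for Second Order Parabolic Integro-Differential Problems* (Longman, 1992); O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type* (AMS, 1968), Chap. IV.

[24] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[25] S. van de Geer, Ann. Statist. **23**, 1779 (1995).
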